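\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\begin{center}
\textbf{\LARGE The Exact Gain over Root-$n$ in Partially Linear Spatial Probit Models with Weak Dependence and Spherical Covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent\rule{\linewidth}{.9pt}\medskip

\noindent\textbf{\Large Abstract}\medskip\\
We ask how far the root-$n$ rate can be improved in the partially linear probit model with spatially autoregressive errors. The error variances are of constant order and the correlations are summable with a logarithmic margin, but the covariance matrix may be arbitrarily close to singular. If one regressor is, given the others, independent across sites with bounded densities, then the minimax squared error for the coefficient of any other bounded regressor is at least of order $1/(n\log n)$. We then take i.i.d.\ covariates: linear regressors with a known, Lipschitz, spherical density on a large enough ball, and an independent uniform $d$-dimensional covariate entering through an $s$-H\"older function. For every covariance as above, we find the minimax rate for the direction of the slope vector. The information is $n$ plus a weighted sum, over pairs of sites, of the mutual information between their errors, each term being capped at $s\log n/(2s+d)$. Whenever this is of larger order than $n$, it gives the exact local asymptotic minimax constant. An asymptotically normal one-step estimator attains the constant and needs the covariance only up to constant factors. In an example with fixed parameters and unbounded weights, the rate is $\sqrt{n\log n}$ and the optimal variance is proportional to $2+d/s$.\medskip\\
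\textit{Keywords:} Binary choice model, efficiency bound, minimax lower bound, non-regular estimation, spatial econometrics.\\
\rule{\linewidth}{.9pt}

\section*{Introduction}
Binary outcomes recorded at neighbouring locations tend to share unobserved causes. Spatial probit models represent these causes by correlated Gaussian errors. Their likelihood is an $n$-dimensional orthant probability, so estimation usually rests on low-dimensional margins. Pinkse and Slade \cite{PS} use single sites, while Heagerty and Lele \cite{HL} and Wang, Iglesias and Wooldridge \cite{WIW} use pairs. Ahmed and Dabo \cite{AD} add an unknown smooth function to the index, and state root-$n$ asymptotic normality for an estimator built on single sites. They leave the improvement of its efficiency open.

It is natural to ask what the best estimator could achieve. If the eigenvalues of the error covariance are bounded away from zero, the latent regression already has information of order $n$, and root-$n$ is optimal. However, the conditions of \cite{AD} concern the variances and the decay of dependence, and no bound is placed on the smallest eigenvalue. The latent regression can then have arbitrarily large information, and one has to determine how much of it survives thresholding.

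Related work does not settle this. For independent binary responses with small noise, rates are given by Hsu and Mazumdar \cite{HM} and Kuchelmeister and van de Geer \cite{KG}. For thresholded correlated Gaussian vectors, Stein \cite{St} bounds the Fisher information from below, whereas we need a bound from above. The closest precedent for our answer is the rate $\sqrt{n\log n}$ for the location of a density that vanishes linearly at an endpoint (Woodroofe \cite{Wo}, Smith \cite{Sm}). That theory concerns independent observations and finitely many parameters.

We work under a summability condition on the correlations, with variances of constant order. We first show that root-$n$ can be improved by at most $\sqrt{\log n}$, provided one regressor is conditionally independent across sites with bounded densities. We then assume i.i.d.\ covariates of known law, with spherical linear regressors, and determine the gain for the direction of the slope vector. The effective sample size is
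\[
J_n=n+\sum_{i\ne j}c_{ij}\min\Big\{\frac12\log\frac1{1-R_{ij}^2},\ \frac{s}{2s+d}\log n\Big\},
\]
where $R_{ij}$ are the error correlations, $c_{ij}$ are explicit constants, and $s$ and $d$ are the smoothness and dimension of the non-parametric component. When $J_n/n\to\infty$, the optimal asymptotic variance is exactly $1/J_n$.

Two features of this formula deserve mention. Only pairs appear, so near-exact linear relations among three or more errors do not by themselves improve the rate. Also, the optimal constant can depend on $s$, for every $s>0$, although the linear and non-parametric covariates are independent. In regular semi-parametric problems, low smoothness can make the information bound unattainable \cite{RB}, but the bound itself does not vary with $s$.

Section~\ref{sec1} describes the model and the estimator. Section~\ref{sec2} contains the assumptions and results, and Section~\ref{sec3} gives two examples. The proofs are in the Appendix.

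\section{Model}\label{sec1}
At each of $n$ sites we observe $(Y_i,X_i,Z_i)$, with $X_i\in\mathbb R^p$, $p\ge2$, and
\begin{equation}\label{model}
Y_i=\I\big(X_i^T\beta+g(Z_i)+U_i\ge0\big),\qquad U=(I-\lambda W_n)^{-1}\varepsilon .
\end{equation}
Here $W_n$ is a non-random weight matrix, $I-\lambda W_n$ is invertible, and $\varepsilon\sim\mathcal N(0,I)$ is independent of the covariates. This is the model of \cite{AD}. The observations form a triangular array, and we allow the parameters to depend on $n$. Write $V_n(\lambda)=\Var(U)$ and
\[
\alpha=\beta/\|\beta\|,\qquad m=g/\|\beta\|,\qquad \bar U=U/\|\beta\|,\qquad T_i=m(Z_i)+\bar U_i,
\]
so that $Y_i=\I(X_i^T\alpha+T_i\ge0)$. Multiplying $(\beta,g)$ by $1+t/\sqrt n$ only rescales $\bar U$, at a Kullback--Leibler cost $O(t^2)$. The relative error on $\|\beta\|$ therefore cannot be of smaller order than $n^{-1/2}$. Our target is the direction $\alpha$, which determines the ratios of the coefficients.

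Let $V=\Var(\bar U)$, $v_i^2=V_{ii}$, $R_{ij}=V_{ij}/(v_iv_j)$ and $\sigma_{ij}=(1-R_{ij}^2)^{1/2}$. When $X_i$ has a spherical density $f$, put $f_k(x)=\int_{\mathbb R^{p-1}}h_1^kf(x,h)\,dh$ for $k=0,2$. Define $b_n=n^{-1/(2s+d)}$, $\delta_n=b_n^s$ and
\begin{equation}\label{defs}
\ell_{ij}=\log\frac1{\max(\sigma_{ij},\delta_n)},\qquad c_{ij}=2\,\frac{v_j}{v_i}\,\E\big[f_2(T_i)f_0(T_j)\big],
\end{equation}
\[
H_n=n+\sum_{i\ne j}\ell_{ij},\qquad J_n=n+\sum_{i\ne j}c_{ij}\ell_{ij}.
\]

The following heuristic explains these quantities. If two sites share the same error and their indices differ by a small $\Delta$, their responses disagree with probability of order $|\Delta|$. The pair then has information of order $1/|\Delta|$, whose integral diverges logarithmically. The divergence stops at $\sigma_{ij}$ if the errors are not quite equal. It also stops at $\delta_n$: about $n\delta_n^2=b_n^{-d}$ discordant pairs have $|\Delta|\le\delta_n$, and this is the number of bumps of height $\delta_n$ that $m$ can use to fit them.

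\subsection{Estimation Procedure}
The estimator uses a working covariance matrix $V^\circ$. A superscript $\circ$ marks quantities computed from $V^\circ$ in place of $V$. Let $\rho_n=\frac12(n/H_n^\circ)^{1/2}$, and let $S$ consist of the $\lceil\rho_nn\rceil$ sites with the smallest values of $\sum_{j\neq i}\ell^\circ_{ij}$.

We first compute pilot estimates on $S$. Let $\tilde\alpha$ be the unit vector in the direction of $\sum_{i\in S}X_iY_i$. This use of spherical symmetry goes back to Brillinger \cite{Br} and Li and Duan \cite{LD}. For $z\in[0,1]^d$, take a cube of side $b_n$ in $[0,1]^d$ containing $z$. Let $K_z$ be the kernel, evaluated at $z$, of the projection on polynomials of degree less than $s$ on that cube. Thus $|K_z|\le Cb_n^{-d}$, and $\int K_zP=P(z)$ for these polynomials. Let $k_0$ be a smooth even density supported in $[-1,1]$. With inverse density weights as in Ruud \cite{Ru}, set
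\[
\hat\Upsilon(t,z)=\frac1{|S|}\sum_{i\in S}K_z(Z_i)\Big(Y_i-\frac12\Big)\frac{k_0(X_i^T\tilde\alpha+t)}{f_0(X_i^T\tilde\alpha)},\qquad
\tilde m(z)\in\mathop{\rm argmin}_{|t|\le L}|\hat\Upsilon(t,z)|,
\]
where $L$ is the bound on $m$ in Assumption A3 below.

We then compare strongly correlated sites whose fitted indices are close; matching on a fitted index is an idea of Ahn and Powell \cite{AP}. Let $\mathcal T$ be the set of pairs $i<j$ outside $S$ with $|R^\circ_{ij}|\ge1/2$. For such a pair let $\epsilon$ be the sign of $R^\circ_{ij}$, $\omega_i=1/v_i^\circ$ and $\omega_j=\epsilon/v_j^\circ$. With $\Pi=I-\tilde\alpha\tilde\alpha^T$, put
\begin{align*}
\Delta_{ij}&=\omega_i\{X_i^T\tilde\alpha+\tilde m(Z_i)\}-\omega_j\{X_j^T\tilde\alpha+\tilde m(Z_j)\},&\zeta_{ij}&=\Pi(\omega_iX_i-\omega_jX_j),\\
D_{ij}&=(Y_i-\tfrac12)-\epsilon(Y_j-\tfrac12),&\tau_{ij}&=\max(\sigma_{ij}^\circ,\delta_n\log n).
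\end{align*}
The estimator is $\hat\alpha=(\tilde\alpha+\hat\gamma)/\|\tilde\alpha+\hat\gamma\|$, where
\begin{equation}\label{est}
\Psi_{ij}=\zeta_{ij}D_{ij}\frac{\I(\tau_{ij}\le|\Delta_{ij}|\le1)}{|\Delta_{ij}|},\qquad
\hat J=n+\frac1{p-1}\sum_{\mathcal T}\|\Psi_{ij}\|^2,\qquad
\hat\gamma=\frac1{\hat J}\sum_{\mathcal T}\Psi_{ij}.
\end{equation}

\section{Large sample properties}\label{sec2}
The numbers $\kappa\ge1$, $L>0$, $s>0$, $d$, $p$ and the density $f$ are fixed. The symbol $\preceq$ denotes the positive semi-definite order.\medskip

\noindent{\bf Assumption A1. (Spatial dependence).} For all $i$ and $n$, $\kappa^{-1}\le v_i\le\kappa$ and
\[
\sum_{j=1}^n|R_{ij}|\log(e/|R_{ij}|)\le\kappa .
\]
{\bf Assumption A2. (Covariates).} The pairs $(X_i,Z_i)$ are i.i.d., $X_i$ is independent of $Z_i$, and $Z_i$ is uniform on $[0,1]^d$. The density $f$ of $X_i$ is known, rotation invariant, Lipschitz, compactly supported, and positive on the closed ball of radius $L+1$.\medskip

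\noindent{\bf Assumption A3. (Smoothness).} $\|m\|_{C^s}\le L$. Here $\|\cdot\|_{C^s}$ is the largest of the sup norms of the derivatives of order at most $k=\lceil s\rceil-1$ and of the $(s-k)$-H\"older constants of those of order $k$.\medskip

\noindent{\bf Assumption A4. (Working covariance).} $V^\circ$ is non-random and $\kappa^{-1}V\preceq V^\circ\preceq\kappa V$.

\begin{remark}
The sum in A1 is bounded if the sites are uniformly separated points of the plane and $|R_{ij}|$ decays as a power of distance with exponent greater than $2$. This is the decay considered in \cite{AD}, imposed here on the latent errors. Assumption A2 is stronger than the conditions on the covariates in that paper. Assumption A4 is needed only by the estimator. It allows $\|\beta\|$ and $\lambda$ to be unknown, as long as they change $V$ by bounded factors.
\end{remark}

Under A1, the pairs with $|R_{ij}|<1/2$ have $\ell_{ij}\le R_{ij}^2$ and contribute $O(n)$ to $H_n$. Each site belongs to a bounded number of other pairs. Under A1--A3, the $c_{ij}$ are bounded above and away from zero. Hence
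\begin{equation}\label{order}
n\le J_n\asymp H_n\le Cn\log n .
\end{equation}

The first result limits the possible gain and does not use A2--A4.

\begin{theorem}\label{th1}
Let $V_n(\lambda)$ satisfy A1 in place of $V$, let $\beta_1\ne0$ be fixed, and let $|X_{i2}|\le\kappa$. Suppose that, given all other covariates, $X_{11},\dots,X_{n1}$ are independent with densities bounded by $\kappa$. Let all parameters except $\beta_2$ be known. For every interval $\mathcal B$ of positive length there is $c>0$ such that, for large $n$,
\[
\inf_{\check\beta_2}\ \sup_{\beta_2\in\mathcal B}\E(\check\beta_2-\beta_2)^2\ge\frac c{n\log n}.
\]
\end{theorem}

For the exact bound, fix orthogonal unit vectors $\alpha_0$ and $u$, and a function $m_0$ with $\|m_0\|_{C^s}<L$. Let $\mathcal N_n$ be the set of $(\alpha,m)$ with $\|\alpha-\alpha_0\|\le\delta_n$, $\|m-m_0\|_\infty\le\delta_n$ and $\|m\|_{C^s}\le L$. With $J_n$ evaluated at $m_0$, define the local minimax risk
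\[
\mathcal R_n(K)=\inf_{\check\alpha}\ \sup_{(\alpha,m)\in\mathcal N_n}\E\min\big\{K,\ J_n[u^T(\check\alpha-\alpha)]^2\big\}.
\]
The infimum is over all estimators, including those that use $V$.

\begin{theorem}\label{th2}
Under A1 and A2, $\lim_{K\to\infty}\liminf_{n}\mathcal R_n(K)$ is positive. It is at least $1$ if $H_n/n\to\infty$.
\end{theorem}

\begin{theorem}\label{th3}
Along every sequence of parameters satisfying A1--A4, $\|\hat\alpha-\alpha\|=O_p(J_n^{-1/2})$. If $H_n/n\to\infty$, then $\hat J/J_n\to1$ in probability and, for all unit vectors $u_n$ orthogonal to $\alpha$,
\[
\sqrt{J_n}\;u_n^T(\hat\alpha-\alpha)\to\mathcal N(0,1).
\]
\end{theorem}

\begin{corollary}\label{cor}
Under A1--A4, the minimax rate in probability for $\alpha$ is $H_n^{-1/2}$. In particular, it is $n^{-1/2}$ if and only if $\sum_{i\ne j}\ell_{ij}=O(n)$. If $H_n/n\to\infty$, then
\[
\lim_{K\to\infty}\liminf_n\mathcal R_n(K)=\lim_{K\to\infty}\limsup_n\mathcal R_n(K)=1 .
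\]
\end{corollary}
\textbf{Proof of Corollary~\ref{cor}.} The rate follows from \eqref{order} and Theorems~\ref{th2} and~\ref{th3}. The $c_{ij}$ are Lipschitz in $m$ for the sup norm, so $J_n$ varies by a factor $1+O(\delta_n)$ over $\mathcal N_n$. Moreover, $u$ is within $O(\delta_n)$ of a unit vector orthogonal to $\alpha$. Theorem~\ref{th3}, applied along nearly worst parameters, gives $\limsup_n\mathcal R_n(K)\le1$. $\square$

\section{Examples}\label{sec3}
Assume A2 and A3 with $m$ fixed. For a standard normal variable $N$ independent of $Z_1,Z_2$, let
\[
\bar c(v)=2\,\E\big[f_2(m(Z_1)+vN)\,f_0(m(Z_2)+vN)\big].
\]

\subsection{Fixed parameters}
Let $\beta\neq0$ and $\lambda\in[1/4,3/4]$ be fixed and unknown. Let $n$ be a multiple of $3$, and let $W_n$ be block diagonal with blocks
\[
\begin{pmatrix}0&0&0\\0&0&1\\n&-n&0\end{pmatrix}.
\]
In each block,
\[
U_1=\varepsilon_1,\qquad U_1-U_2=\frac{\varepsilon_1-\varepsilon_2-\lambda\varepsilon_3}{1+\lambda^2n},\qquad U_3=\frac{\lambda n(\varepsilon_1-\varepsilon_2)+\varepsilon_3}{1+\lambda^2n}.
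\]
The blocks are independent. The variances are bounded above and below, with bounded derivatives in $\lambda$, as required in \cite{AD}. The map $\varepsilon\mapsto(U_1,n(U_1-U_2),U_3)$ and its inverse are bounded uniformly in $n$ and $\lambda$. Thus A1 holds, and so does A4 with $V^\circ=V_n(1/2)$.

We have $\sigma_{12}=O(1/n)$, while $R_{13}$ and $R_{23}$ tend to $2^{-1/2}$. Therefore $J_n\sim\frac23\bar c(1/\|\beta\|)\,n\log(1/\delta_n)$, and for unit $u\perp\alpha$,
\[
\sqrt{n\log n}\;u^T(\hat\alpha-\alpha)\to\mathcal N\Big(0,\ \frac{3}{2\bar c(1/\|\beta\|)}\Big(2+\frac ds\Big)\Big).
\]
So the direction is estimated at the rate appearing in Theorem~\ref{th1}. By Corollary~\ref{cor} the variance is optimal, even locally at $m_0=0$.

\subsection{Row-standardized weights near a unit root}
Divide the sites into groups of fixed size $k\ge2$, with weight $1/(k-1)$ between distinct members of a group, as in Case \cite{Ca}. Let $\lambda_n\uparrow1$, and let $\|\beta\|$ equal the standard deviation of $U_i$, so that $v_i=1$. Then A1 holds and $\sigma_{ij}\asymp1-\lambda_n$ within groups. It follows that
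\[
J_n\sim(k-1)\,\bar c(1)\,n\,\min\Big\{\log\frac1{1-\lambda_n},\ \frac s{2s+d}\log n\Big\}.
\]
To first order, stronger dependence stops helping once $1-\lambda_n$ reaches $\delta_n$.

\section*{Discussion}
Under A1--A4, the root-$n$ rate for the direction can be improved only through pairs of almost perfectly correlated errors. When the rate improves, the pairwise estimator \eqref{est} is efficient, and evaluating the full likelihood brings no first-order gain. We have not identified the optimal constant when $J_n=O(n)$, and we have not studied the estimation of $\lambda$. The exact results also rely on spherical symmetry and on knowledge of $s$. For other covariate laws we expect the constant to involve a projection on the non-parametric component.

\section{Appendix}
The positive constants $c,C$ depend only on the fixed quantities in the assumptions, unless stated otherwise. We use the following standard facts.
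\begin{itemize}
\item[\bf F1] (van Trees \cite{GL}). In a smooth one-parameter model with Fisher information at most $\mathcal I$ on $[-a,a]$, the Bayes squared error for the prior density $a^{-1}\cos^2(\pi\theta/2a)$ is at least $(\mathcal I+\pi^2/a^2)^{-1}$.
\item[\bf F2] (\cite{LV}, Section 5). Marginals of log-concave densities are log-concave. A log-concave density on the line is bounded by the reciprocal of its standard deviation.
\item[\bf F3] (Mecke \cite{LP}). For a Poisson process $\mathcal P$ with diffuse intensity $\mu$, and $F\ge0$, we have $\E\sum_{x\in\mathcal P}F(x,\mathcal P)=\int\E F(x,\mathcal P\cup\{x\})\,\mu(dx)$.
\item[\bf F4] (Gaussian Poincar\'e and Efron--Stein inequalities). Under A1, let $F(\bar U,Z)$ involve $k$ sites, with independent $Z_i$. If $F$ is $B$-Lipschitz in each $\bar U_i$ and varies by at most $B$ with each $Z_i$, then $\Var F\le CkB^2$.
\item[\bf F5] (\cite{Ro}, Section 3.2). Consider centred variables bounded by $B$, with a dependency graph of bounded degree. Let $Q$ be the sum of their variances and $\varsigma^2$ the variance of their sum. The standardized sum is within Wasserstein distance $CB(Q/\varsigma^3+\sqrt Q/\varsigma^2)$ of $\mathcal N(0,1)$.
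\end{itemize}

The next three statements share the following setting. The unit vectors $a_1,\dots,a_n$ satisfy $\|a_k\|_1\le\kappa$, where
\[
\|x\|_1=\sum_k|a_k^Tx| .
\]
In particular, $\sum_ka_ka_k^T\preceq\kappa I$. The vector $\xi$ is standard Gaussian, $N_k=a_k^T\xi$, $R_{kl}=a_k^Ta_l$ and $\sigma_{kl}=(1-R_{kl}^2)^{1/2}$. The thresholds $t_k$ are independent of each other and of $\xi$, with densities $p_k\le\kappa$. Finally, $Y_k=\I(N_k\le t_k)$.

The main step is a bound on the information about one threshold.

\begin{proposition}\label{prop}
Suppose also that $R$ is non-singular and satisfies the summability condition in A1, and that the $p_k$ are $\kappa$-Lipschitz. Let $q$ and $Q$ be the density and distribution function of $N_i$ given $\mathcal F=\sigma(t_k,Y_k:k\ne i)$. For every function $0\le w\le\kappa$ and every $\eta>0$,
\[
\E\int\frac{w\,q^2}{Q(1-Q)}\le\sum_{j\ne i}\Big(2\,\E[w(N_i)p_j(N_j)]+\eta\Big)\log\frac1{\sigma_{ij}}+C_\eta ,
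\]
where $C_\eta$ depends only on $\eta$ and $\kappa$.
\end{proposition}

Its proof needs to show that the other responses say little about $N_i-R_{ij}N_j$. This is the purpose of two lemmas. The first is a weighted Bayesian Cram\'er--Rao inequality in the manner of \cite{BMZ}, with a weight given by Dikin's ellipsoid \cite{Di}.

\begin{lemma}\label{l1}
Let $\xi$ be standard Gaussian conditioned on a non-empty polyhedron $\{g_k>0\text{ for all }k\}$, where the finitely many $g_k$ are affine with arbitrary gradients. Let $B=I+\sum_k\nabla g_k\nabla g_k^T/g_k^2$. Then $\Var(u^T\xi)\ge\frac14\E\,u^TB(\xi)^{-1}u$ for every $u$.
\end{lemma}
\subsection*{Proof of Lemma \ref{l1}}
For a smooth vector field $y$ with compact support in the polyhedron, put $y^*=\xi^Ty-\mathrm{div}\,y$. Gaussian integration by parts gives $\E y^*=0$, $\E[u^T\xi\,y^*]=\E u^Ty$ and $\E y^{*2}=\E[\|y\|^2+\tr\{(\nabla y)^2\}]$. Hence
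\begin{equation}\label{cr}
(\E u^Ty)^2\le\Var(u^T\xi)\,\E\big[\|y\|^2+\tr\{(\nabla y)^2\}\big].
\end{equation}
Consider $y=B^{-1}u$. With $e_k=\nabla g_k/g_k$ and $\theta_k=e_k^Ty$, we have $\nabla y=2B^{-1}\sum_k\theta_ke_ke_k^T$. The matrix $P_{kl}=e_k^TB^{-1}e_l$ satisfies $0\preceq P\preceq I$, so
\[
\tr\{(\nabla y)^2\}=4\sum_{k,l}\theta_k\theta_lP_{kl}^2\le4\sum_k\theta_k^2 .
\]
Since $\|y\|^2+\sum_k\theta_k^2=u^TB^{-1}u$, the lemma follows once \eqref{cr} is extended to this $y$.

Let $\chi$ be smooth and non-decreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty]$. Apply \eqref{cr} to $\chi_\epsilon y$, where $\chi_\epsilon=\chi(1/(\epsilon\|\xi\|))\prod_k\chi(g_k/\epsilon)$. The trace becomes
\[
\chi_\epsilon^2\,\tr\{(\nabla y)^2\}+2\chi_\epsilon\nabla\chi_\epsilon^T(\nabla y)y+(\nabla\chi_\epsilon^Ty)^2 .
\]
Write $\|x\|_B^2=x^TBx$. Then $|\nabla\chi_\epsilon^Tx|\le C\|x\|_B$ for $\epsilon\le1$, with $C$ depending only on $\chi$ and the number of faces. Also $\|y\|_B\le\|u\|$ and $\|(\nabla y)y\|_B\le2\|u\|^2$. All terms are thus bounded, and the last two vanish pointwise as $\epsilon\to0$. Dominated convergence concludes. $\square$

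\begin{lemma}\label{l2}
Let $u$ be a unit vector. Let $\mathcal G$ be generated by some of the pairs $(t_k,Y_k)$, possibly together with one variable $N_j$ for which $a_j\perp u$. Then
\[
\E\log\big(1+\Var(u^T\xi\mid\mathcal G)^{-1/2}\big)\le C+\tfrac12\log\log\Lambda,\qquad\Lambda=3+\|u\|_1 .
\]
\end{lemma}
\subsection*{Proof of Lemma \ref{l2}}
\textit{Reduction to a Poisson process.} Given $\xi$, the gaps $g_k=|N_k-t_k|$ are independent, with continuous distribution functions $F_k(r)\le2\kappa r$. The variables $E_k=-\log(1-F_k(g_k))$ are therefore independent standard exponentials, and $\min(E_k,1)\le4\kappa g_k$. Enlarge the probability space so that $E_k$ is the first point with mark $k$ of a unit-rate Poisson process $\mathcal P$ on $(0,\infty)\times\{1,\dots,n\}$. Then
\begin{equation}\label{dom}
\|x\|^2+\sum_k\frac{(a_k^Tx)^2}{g_k^2}\le C\big(\|x\|^2+\|x\|_{\mathcal P}^2\big),\qquad\|x\|_{\mathcal P}^2=\sum_{(r,k)\in\mathcal P}\frac{(a_k^Tx)^2}{r^2}.
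\end{equation}
For non-random $x$, $\E\exp(-\theta\|x\|_{\mathcal P}^2)=\exp(-\sqrt{\pi\theta}\,\|x\|_1)$. So $\|x\|_{\mathcal P}$ has the law of $\sqrt{\pi/2}\,\|x\|_1/|N|$ with $N$ standard normal, and
\begin{equation}\label{stable}
\E\log(1+\|x\|_{\mathcal P}/A)\le C\qquad\text{whenever }A\ge\|x\|_1,\ A>0 .
\end{equation}
We shall construct a random $x$ with
\begin{equation}\label{goal}
\|x\|\le1,\qquad u^Tx\ge\tfrac12,\qquad\E\log(1+\|x\|_{\mathcal P})\le C+\tfrac12\log\log\Lambda .
\end{equation}

This suffices. If $\mathcal G$ includes $N_j$, replace $x$ by $x-(a_j^Tx)a_j$, which preserves \eqref{goal} by \eqref{stable} for $a_j$, and work in $a_j^\perp$. Given $\mathcal G$, the remaining part of $\xi$ is standard Gaussian conditioned on a polyhedron. We have $u^TB^{-1}u\ge(u^Tx)^2/x^TBx$. Lemma~\ref{l1} and \eqref{dom} then give
\[
\Var(u^T\xi\mid\mathcal G)\ge c\,\E\big[(1+\|x\|_{\mathcal P})^{-2}\mid\mathcal G\big].
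\]
Jensen's inequality for the decreasing convex function $y\mapsto\log(1+y^{-1/2})$ yields the lemma.\medskip

\noindent\textit{Construction of $x$.} We use randomized Kaczmarz projections \cite{SV}, ordered so that the nearest constraints come last. Let $\Gamma_{r,r'}$ be the product of the projections $I-a_ka_k^T$ over the points of $\mathcal P$ with times in $(r,r')$, the largest time acting first. It is a contraction, with mean $\exp\{-(r'-r)\sum_ka_ka_k^T\}$. For $\Gamma=\Gamma_{r,r'}$, $h=r'-r\le1$ and a non-random $y$ with $\|y\|\le1$,
\begin{equation}\label{kacz}
\E|y^T(I-\Gamma)y|\le\kappa h,\qquad\E\|(I-\Gamma)y\|^2\le2\kappa h,\qquad\E\|(I-\Gamma)y\|_1\le Ch\|y\|_1 .
\end{equation}
The first two bounds follow from $\|(I-\Gamma)y\|^2\le2y^T(I-\Gamma)y$ and the formula for the mean. For the third, projection $k$ occurs at unit rate and moves the current vector $y'$ by at most $\kappa|a_k^Ty'|$ in $\|\cdot\|_1$. Gronwall's inequality then gives the bound $(e^{\kappa h}-1)\|y\|_1$.

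Let $r_*=1/\log\Lambda$ and $x=\Gamma_{0,r_*}u$. Let $x^{r,k}$ be the same vector computed after adding the point $(r,k)$ to $\mathcal P$. For $r>r_*$ it equals $x$. For $r<r_*$, put $y=\Gamma_{r,r_*}u$ and $\Gamma=\Gamma_{0,r}$, which are independent. Since $a_k^T(I-a_ka_k^T)=0$,
\[
a_k^Tx^{r,k}=a_k^T(\Gamma-I)y-(a_k^Ty)\,a_k^T(\Gamma-I)a_k .
\]
By \eqref{kacz}, $\E\|y\|_1\le C\Lambda$, and
\[
\sum_k\E(a_k^Tx^{r,k})^2\le Cr,\qquad\sum_k\E|a_k^Tx^{r,k}|\le Cr\Lambda .
\]
Use F3, with the second bound for $r\le1/\Lambda$ and the first for $1/\Lambda<r<r_*$. This gives
\[
\E\|x\|_{\mathcal P}\le\int_0^{1/\Lambda}C\Lambda\,dr+\Big(\int_{1/\Lambda}^{r_*}\frac{C\,dr}r+\int_{r_*}^\infty\frac{\kappa\,dr}{r^2}\Big)^{1/2}\le C\sqrt{\log\Lambda}.
\]
The event $u^Tx<1/2$ has probability at most $2\kappa r_*$ by \eqref{kacz}. On this event replace $x$ by $u$. By \eqref{stable}, this adds at most $2\kappa r_*\log\Lambda+C$ to $\E\log(1+\|x\|_{\mathcal P})$, which proves \eqref{goal}. $\square$

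\subsection*{Proof of Proposition \ref{prop}}
We have $1/\{Q(1-Q)\}=1/Q+1/(1-Q)$. Changing the signs of $\xi$ and the thresholds exchanges the two terms. It is therefore enough to bound $\E\int wq^2/Q=\E[w(N_i)\,(q/Q)(N_i)]$ by half of the stated quantity.

For $\mathcal G\supset\mathcal F$, let $q_{\mathcal G}$ and $Q_{\mathcal G}$ be the conditional density and distribution function of $N_i$, and let $M_{\mathcal G}=(Q_{\mathcal G}/q_{\mathcal G})(N_i)$. Bayes' formula gives
\begin{equation}\label{mills}
\E[M_{\mathcal G}\mid\mathcal F,N_i=t]=\frac{\E[Q_{\mathcal G}(t)\I(q_{\mathcal G}(t)>0)\mid\mathcal F]}{q(t)}\le\frac{Q(t)}{q(t)} .
\end{equation}
Let $M_0$ be obtained by adding $\xi-N_ia_i$ to $\mathcal F$, and $M_j$ by adding $N_j$. Below, $j$ ranges over the indices $j\ne i$ with $R_{ij}\ne0$. Let $\eta<1/2$ and $\pi_j=|R_{ij}|/\kappa$, so that $\sum_j\pi_j\le1$. By \eqref{mills} and Jensen's inequality,
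\begin{equation}\label{mix}
\E\Big[w(N_i)\frac qQ(N_i)\Big]\le\E\,\frac{w(N_i)}{(1-\eta)M_0+\eta\sum_j\pi_jM_j}.
\end{equation}

Let $r_j=(N_j-t_j)/R_{ij}$ if this is positive, and $r_j=\infty$ otherwise. Under the conditioning that defines $M_0$, the variable $N_i$ is standard normal restricted to an interval with left endpoint $N_i-\min_jr_j$. With $r_0=\eta/(1+|N_i|)$, this gives
\[
M_0=\int_0^{\min_jr_j}e^{rN_i-r^2/2}\,dr\ge e^{-\eta}\min\big(r_0,\min_jr_j\big).
\]
Hence the right side of \eqref{mix} is at most
\begin{equation}\label{sum}
C_\eta+\frac{e^\eta}{1-\eta}\sum_j\E\,\frac{w(N_i)\,\I(r_j\le1)}{r_j+\eta\pi_jM_j}.
\end{equation}

Once $N_j$ is known, $(t_j,Y_j)$ carries no further information on $\xi$. So $M_j$ does not depend on $t_j$, and we may integrate over $t_j=N_j-R_{ij}r$. As $p_j$ is Lipschitz, the $j$th expectation in \eqref{sum} is at most
\begin{equation}\label{term}
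|R_{ij}|\Big\{\kappa^2+\E\Big[w(N_i)p_j(N_j)\Big(\log\frac1{\sigma_{ij}}+\log\frac1{\eta\pi_j}+\log\Big(1+\frac{\sigma_{ij}}{M_j}\Big)\Big)\Big]\Big\}.
\end{equation}

To bound the last logarithm, let $\mathcal G=\mathcal F\vee\sigma(N_j)$ and $u=(a_i-R_{ij}a_j)/\sigma_{ij}$. Then $u$ is a unit vector orthogonal to $a_j$, with $\|u\|_1\le2\kappa/\sigma_{ij}$. By F2,
\[
\sigma_{ij}/M_j\le\Var(u^T\xi\mid\mathcal G)^{-1/2}\big/Q_{\mathcal G}(N_i).
\]
The variable $Q_{\mathcal G}(N_i)$ is uniform on $(0,1)$. Lemma~\ref{l2} therefore gives
\[
\E\log(1+\sigma_{ij}/M_j)\le C+\tfrac12\log\log(3+2\kappa/\sigma_{ij})\le C_\eta+\eta\log(1/\sigma_{ij}).
\]
Finally, $\sum_j|R_{ij}|\log(e/\pi_j)\le C$ by A1. Summing \eqref{term} bounds \eqref{sum} by
\[
C_\eta+\sum_j\big(\E[w(N_i)p_j(N_j)]+C\eta\big)\log(1/\sigma_{ij}).
\]
Rescaling $\eta$ completes the proof. $\square$

\section*{Proof of Theorem \ref{th1}}
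We may assume that $\mathcal B$ is compact, with midpoint $\beta_2^0$, and that the estimator takes values in $\mathcal B$. Let $\beta_2=\beta_2^0+n^{-1/2}\xi_0$, with $\xi_0$ standard normal, and condition on all covariates except the $X_{i1}$. Put $\xi=(\xi_0,\varepsilon)$, and let $a_i^T\xi$ be the standardized version of $-U_i-n^{-1/2}X_{i2}\xi_0$. Each covariance has changed by $O(1/n)$, so the setting of Lemma~\ref{l2} holds with a larger constant $\kappa$.

The vector $u$ with $u^T\xi=\xi_0$ has $\|u\|_1\le C\sqrt n$. By Lemma~\ref{l2} and Jensen's inequality, the expected posterior variance of $\xi_0$ is at least $c/\log n$. The Bayes risk for $\beta_2$ is thus at least $c/(n\log n)$. The values $\beta_2\notin\mathcal B$ make an exponentially small contribution to it. $\square$

\section*{Proof of Theorem \ref{th2}}
\textit{The prior.} Let $\alpha_\theta=(1-\theta^2)^{1/2}\alpha_0+\theta u$, where $\theta$ has the prior of F1 with $a^2=K/(4J_n)$. Let $0\le\varphi\le1$ be smooth, equal to $1$ on $[0,1]^d$ and supported in $[-1,2]^d$. With $\tau=\delta_n/\log n$ and independent standard normal coefficients, put
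\[
m(z)=m_0(z)+\tau\sum_{k\in\mathbb Z^d\cap[0,1/b_n]^d}\xi_k\,\varphi(z/b_n-k)+\frac1n\Big(\xi'_0+\sum_{l=1}^d\xi'_lz_l\Big).
\]
The largest coefficient is $O_p(\sqrt{\log n})$, so $\|m-m_0\|_{C^s}=o_p(1)$ and $\|m-m_0\|_\infty=o_p(\delta_n)$. Hence $(\alpha_\theta,m)\in\mathcal N_n$ with probability tending to one. Projecting $u^T\check\alpha$ on $[-a,a]$ reduces its error and makes the scaled squared error at most $K$. It follows that
\begin{equation}\label{bayes}
\mathcal R_n(K)\ge J_n\times(\text{Bayes squared error for }\theta)-o(1).
\end{equation}

\noindent\textit{The marginal model.} Condition on $Z=(Z_1,\dots,Z_n)$ and integrate out $m$. The result is a probit model with Gaussian errors $G_i=\bar U_i+(m-m_0)(Z_i)$. Denote their standard deviations and correlations by $v_i'$ and $R_{ij}'$, and define $\sigma'_{ij}$ accordingly.

Call $i,j$ close if $\|Z_i-Z_j\|_\infty\le3b_n$. Let $\mathcal E$ be the event that every site is close to at most $Cnb_n^d=C\delta_n^{-2}$ others, and that $\|Z_i-Z_j\|\ge n^{-3}$ for all $i\ne j$. For a suitable $C$, Chernoff's bound and a union bound give $\mathbb P(\mathcal E)\to1$. We have
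\[
|R_{ij}'|\le|R_{ij}|+C\tau^2\,\I(i,j\text{ close})+Cn^{-2}.
\]
The function $x\log(e/x)$, extended by $1$ for $x>1$, is non-decreasing and subadditive, and $\delta_n^{-2}\tau^2\log(1/\tau)\to0$. So $R'$ satisfies A1 on $\mathcal E$, with a larger constant.

The variance $\Var(G_i\mid G_j)=\min_t\Var(G_i-tG_j)$ is at least the same minimum for each of the three independent parts of $G$. On $\mathcal E$, the error part gives $\sigma'_{ij}\ge c\sigma_{ij}$, the bumps give $\sigma'_{ij}\ge c\tau$ if $i,j$ are not close, and the affine part gives $\sigma'_{ij}\ge cn^{-4}$. Since $\log\tau\sim\log\delta_n$, uniformly in $i\neq j$,
\begin{equation}\label{soft}
\log(1/\sigma'_{ij})\le(1+o(1))\,\ell_{ij}+C+C\log n\;\I(i,j\text{ close}).
\end{equation}

\noindent\textit{The information.} Put $N_i=-G_i/v_i'$, $x_i=X_i^T\alpha_\theta$ and $t_i=(x_i+m_0(Z_i))/v_i'$, so that $Y_i=\I(N_i\le t_i)$. The derivative $\dot\alpha_\theta$ is orthogonal to $\alpha_\theta$ and has squared norm $(1-\theta^2)^{-1}$. The score for $\theta$ is
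\[
\sum_i\frac{X_i^T\dot\alpha_\theta}{v_i'}\,\frac{\partial}{\partial t_i}\log\mathbb P(Y\mid t,Z).
\]
Given $(x,Y,Z)$, the variables $X_i^T\dot\alpha_\theta$ are independent and centred, by spherical symmetry. Their variances are $\|\dot\alpha_\theta\|^2f_2(x_i)/f_0(x_i)$. The cross terms in the variance of the score therefore vanish.

In the notation of Proposition~\ref{prop}, the likelihood depends on $t_i$ only through the factor $Q_i(t_i)^{Y_i}\{1-Q_i(t_i)\}^{1-Y_i}$. So the Fisher information given $Z$ is $\mathcal I(Z)/(1-\theta^2)$, where
\[
\mathcal I(Z)=\sum_i\E\Big[\int\frac{w_i\,q_i^2}{Q_i(1-Q_i)}\Bigm|Z\Big],\qquad w_i(t)=\frac{f_2(v_i't-m_0(Z_i))}{v_i'} .
\]
The density of $t_j$ is $p_j(t)=v_j'f_0(v_j't-m_0(Z_j))$, so $\mathcal I(Z)$ does not depend on $\theta$.

Apply Proposition~\ref{prop} on $\mathcal E$. As $f_0$ and $f_2$ are even, its coefficients are
\[
2\,\E[w_i(N_i)p_j(N_j)\mid Z]=2\frac{v_j'}{v_i'}\,\E\big[f_2(G_i+m_0(Z_i))f_0(G_j+m_0(Z_j))\mid Z\big].
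\]
They are bounded and non-negative, with means $c_{ij}+O(\tau)$. The pairs with $|R_{ij}|<1/2$ have $|R'_{ij}|\le3/4$ for large $n$ and contribute $O(n)$. For the remaining $O(n)$ pairs, use \eqref{soft} and $\mathbb P(i,j\text{ close})\log n\to0$. For each $\eta\in(0,1)$ we obtain
\[
\E[\mathcal I(Z)\I_{\mathcal E}]\le J_n+(\eta+o(1))H_n+C_\eta n .
\]
Now apply F1 given $Z$, then Jensen's inequality on $\mathcal E$, and then \eqref{bayes} and \eqref{order}:
\[
\liminf_n\mathcal R_n(K)\ge\liminf_n\Big(1+C\eta+C_\eta\frac n{J_n}+\frac{4\pi^2}K\Big)^{-1}.
\]
This is positive because $J_n\ge n$. If $H_n/n\to\infty$, let $K\to\infty$ and $\eta\to0$. $\square$

\section*{Proof of Theorem \ref{th3}}
\textit{Step 1: the working covariance.} By A4, $v_i^\circ\asymp1$, $\sigma^\circ_{ij}\asymp\sigma_{ij}$, and $R^\circ$ has bounded operator norm. Thus $\sum_jR_{ij}^{\circ2}\le C$, the graph $\mathcal T$ has bounded degree, and $\sum_{i\ne j}|\ell_{ij}^\circ-\ell_{ij}|=O(n)$. In particular $\rho_n^2\asymp n/H_n\ge c/\log n$. For $(i,j)\in\mathcal T$, A4 also gives
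\begin{equation}\label{twin}
\Var(\omega_i\bar U_i-\omega_j\bar U_j)\le2\kappa(1-|R_{ij}^\circ|)\le2\kappa\,\sigma_{ij}^{\circ2}.
\end{equation}
By the triangle inequality in $L^2$, this implies $v_j^\circ/v_i^\circ=v_j/v_i+O(\sigma_{ij}^\circ)$. Define
\[
A_{ij}=2\Big\{\frac{v_j^\circ}{v_i^\circ}f_2(T_i)f_0(T_j)+\frac{v_i^\circ}{v_j^\circ}f_2(T_j)f_0(T_i)\Big\}\log\frac1{\tau_{ij}},\qquad J^*=\sum_{\mathcal T}A_{ij}.
\]
The pairs meeting $S$ contribute $O(\rho_nH_n)$ to $H_n^\circ$, and $\log(1/\tau_{ij})=(1+o(1))\ell^\circ_{ij}$ uniformly. By F4, $\Var J^*\le Cn\log^2n$. Therefore
\begin{equation}\label{jstar}
J^*\le CH_n,\qquad\text{and}\qquad J^*/J_n\to1\text{ in probability if }H_n/n\to\infty .
\end{equation}

\noindent\textit{Step 2: the pilots.} By symmetry, $\E[X_iY_i\mid\bar U,Z]=\alpha\int_{|T_i|}^\infty xf_0(x)\,dx$. The average of these integrals over $S$ has mean at least $c$ and, by F4, variance $O(1/|S|)$. Given $(\bar U,Z)$, the $X_iY_i$ are independent and bounded. Hence $\|\tilde\alpha-\alpha\|=O_p(|S|^{-1/2})$.

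With $\Phi$ the standard normal distribution function, let
\[
\Upsilon(y)=\frac1{|S|}\sum_{i\in S}\int k_0(x)\Big\{\Phi\Big(\frac{x+y}{v_i}\Big)-\frac12\Big\}dx .
\]
This function is odd, its derivatives of each order are uniformly bounded, and $\Upsilon'\ge c$ on $[-2L,2L]$. So
\[
|\tilde m(z)-m(z)|\le C\sup_{|t|\le L}|\hat\Upsilon(t,z)-\Upsilon(m(z)-t)| .
\]
Replacing $\tilde\alpha$ by $\alpha$ in $\hat\Upsilon$ changes the integral over $z$ of the right side by at most $C\|\tilde\alpha-\alpha\|$. After this replacement, $\hat\Upsilon(t,z)$ has mean
\[
\int K_z(z')\Upsilon(m(z')-t)\,dz'=\Upsilon(m(z)-t)+O(b_n^s).
\]
Its variance given $\bar U$ is at most $C/(|S|b_n^d)$. Its mean given $\bar U$ is an average of $C$-Lipschitz functions of the $\bar U_i$, and has variance at most $C/|S|$ by F4. The same variance bounds hold for $\partial_t\hat\Upsilon$. The inequality $\sup F^2\le C\int(F^2+F'^2)$ on $[-L,L]$ now gives
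\begin{equation}\label{pilot}
\int|\tilde m-m|=O_p(\delta_n\rho_n^{-1/2})=o_p(\delta_n\log n).
\end{equation}

\noindent\textit{Step 3: moments of one pair.} Let $\gamma=\Pi\alpha/(\tilde\alpha^T\alpha)$. We work on the event $\tilde\alpha^T\alpha\ge3/4$, whose probability tends to one. There $\alpha=(\tilde\alpha+\gamma)/\|\tilde\alpha+\gamma\|$ and $\|\gamma\|\le1$, and by Step 2, $\|\gamma\|=O_p((\rho_nn)^{-1/2})$.

Let $\E_*$ denote expectation given $\bar U$, $Z$ and the data on $S$. The $X_l$ with $l\notin S$ remain i.i.d.\ under this conditioning. Fix $(i,j)\in\mathcal T$ and drop the subscript $ij$. For $l=i,j$, put
\[
h_l=\Pi X_l,\quad y_l=\omega_l\{X_l^T\tilde\alpha+\tilde m(Z_l)\},\quad T_l'=T_l(1+\|\gamma\|^2)^{1/2},\quad\mu_l=\omega_l\{\tilde m(Z_l)-T_l'\}.
\]
Then $\Delta=y_i-y_j$, $\zeta=\omega_ih_i-\omega_jh_j$ and, almost surely,
\begin{equation}\label{D}
D=\I(g_i\ge0)-\I(g_j\ge0),\qquad g_l=y_l-\mu_l+\omega_lh_l^T\gamma .
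\end{equation}
The density $P_l(y,h)$ of $(y_l,h_l)$ is bounded, Lipschitz, even in $h$ and of bounded support, all uniformly. It satisfies
\begin{equation}\label{mom}
\int P_l(\mu_l,h)\,dh=v_l^\circ f_0(T_l'),\qquad\int hh^TP_l(\mu_l,h)\,dh=v_l^\circ f_2(T_l')\,\Pi .
\end{equation}
Also $f_k(T_l')=f_k(T_l)+O(\|\gamma\|^2)$, since $f_k$ is Lipschitz with compact support. Let $e=|\mu_i-\mu_j|+\|\gamma\|$ and $B=1+e/\tau$. We claim that
\begin{gather}
\E_*\Psi=A\gamma+O(B\|\gamma\|),\label{m1}\\
\E_*\Psi\Psi^T=A\Pi+O(B),\label{m2}\\
\E_*\big[\{\E_*(\|\Psi\|\mid X_l)\}^2\big]\le CB,\qquad l=i,j.\label{m3}
\end{gather}
Write $k(r)=\I(\tau\le|r|\le1)/|r|$, so that $\Psi=\zeta Dk(\Delta)$.

For \eqref{m1}, first delete the terms $\omega_lh_l^T\gamma$ from \eqref{D}. The mean of $\Psi$ is then zero, by evenness in $h$. Restoring the term for $i$ adds
\[
\int\omega_ih\int_{\mu_i-\omega_ih^T\gamma}^{\mu_i}P_i(y,h)\Big\{\int k(r)\,p_j(y-r)\,dr\Big\}dy\,dh,
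\]
where $p_j$ is the density of $y_j$; the part of $\zeta$ involving $h_j$ integrates to zero. On this range of $y$, the expression in braces is $2p_j(\mu_j)\log(1/\tau)+O(B)$, and $P_i(y,h)=P_i(\mu_i,h)+O(\|\gamma\|)$. By \eqref{mom}, the integral is the first term of $A$ times $\gamma$, plus $O(B\|\gamma\|)$. Restoring the term for $j$ gives the second term of $A$ in the same way.

For \eqref{m2}, fix $h_i$, $h_j$ and $\Delta=r\in[-1,1]$. Since $g_i-g_j=r+O(e)$, the set of $y_i$ for which $D\ne0$ is an interval of length $|r|+O(e)$. On it, $|y_l-\mu_l|\le|r|+Ce$ for $l=i,j$. The integral of $P_iP_j$ over this interval is therefore
\[
|r|\,P_i(\mu_i,h_i)P_j(\mu_j,h_j)+O(r^2+e).
\]
Multiply by $\zeta\zeta^Tk(r)^2$ and integrate. Using \eqref{mom}, $\int|r|k^2=2\log(1/\tau)$, $\int r^2k^2\le2$ and $\int k^2\le2/\tau$, we get \eqref{m2}.

For \eqref{m3}, note that $D\ne0$ forces $|g_l|\le|\Delta|+Ce$, and that $\Delta$ has a bounded density given $X_l$. Hence
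\[
\E_*(\|\Psi\|\mid X_l)\le C\log^+(2/|g_l|)+C\log(1/\tau)\,\I(|g_l|\le2Ce).
\]
As $g_l$ has a bounded density, the mean square of the right side is at most $C+Ce\log^2(1/\tau)\le CB$.\medskip

\noindent\textit{Step 4: summation.} We have
\[
|\mu_i-\mu_j|\le|\omega_i\bar U_i-\omega_j\bar U_j|+C\sum_{l=i,j}\big\{|(\tilde m-m)(Z_l)|+\|\gamma\|^2|T_l|\big\}.
\]
The $Z_l$ with $l\notin S$ are independent of the pilots, and $\|\gamma\|=o_p(\delta_n)$. So \eqref{twin} and \eqref{pilot} give $\sum_{\mathcal T}B_{ij}=O_p(n)$.

Let $\Xi=\sum_{\mathcal T}(\Psi_{ij}-\E_*\Psi_{ij})$. Disjoint pairs are conditionally independent. By \eqref{m3}, the squared means and the covariances of pairs sharing a site total $O_p(n)$. Then \eqref{m1} and \eqref{m2} give
\[
\sum_{\mathcal T}\E_*\Psi_{ij}=J^*\gamma+O_p(n\|\gamma\|),\qquad\E_*\Xi\Xi^T=J^*\Pi+O_p(n),\qquad\E_*\hat J=J^*+O_p(n).
\]
Since $\|\Psi_{ij}\|\le C/\delta_n$, the conditional variance of $\hat J$ is $O_p(\delta_n^{-2}n\log n)=o_p(n^2)$. Thus $\hat J=J^*+O_p(n)$. Moreover $n\|\gamma\|=O_p(\sqrt{\rho_nH_n})$, and so
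\begin{equation}\label{exp}
\hat\gamma-\gamma=\hat J^{-1}\big\{\Xi+O_p(\sqrt{\rho_nH_n})\big\}.
\end{equation}

Along a subsequence on which $H_n/n$ is bounded, \eqref{exp} and $\hat J\ge n$ give $\hat\gamma-\gamma=O_p(n^{-1/2})$. Along one on which $H_n/n\to\infty$, \eqref{jstar} gives $\hat J/J_n\to1$ in probability and $\hat\gamma-\gamma=O_p(J_n^{-1/2})$. Every subsequence has a further subsequence of one of these types, and $\|\hat\alpha-\alpha\|\le\|\hat\gamma-\gamma\|$. This proves the rate.

Suppose finally that $H_n/n\to\infty$, so that $\rho_n\to0$. Since $u_n^T(\tilde\alpha+\gamma)=0$, \eqref{exp} gives
\[
\sqrt{J_n}\,u_n^T(\hat\alpha-\alpha)=\sqrt{J_n}\,\frac{u_n^T(\hat\gamma-\gamma)}{\|\tilde\alpha+\hat\gamma\|}=\frac{u_n^T\Xi}{\sqrt{J_n}}+o_p(1).
\]
As $u_n^T\Pi u_n\to1$ in probability, the conditional variance of $u_n^T\Xi$ is $J_n(1+o_p(1))$. Its summands are bounded by $C/\delta_n=o(\sqrt n)$, their conditional variances sum to $O_p(J_n)$, and their dependency graph has bounded degree. Fact F5, applied conditionally, gives the normal limit. $\square$

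\end{document}
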